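# The Cost of Locality in Bounded Norm Infinite Width ReLU Nets: Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

To change the output of a network at one point, and nowhere outside a neighborhood $K$ of that point, one has to add a bump function supported in $K$. We ask how the least weight norm $\kappa(K)$ of such a bump, realized as a two-layer ReLU network of unbounded width, depends on the shape of $K$. This was previously understood for Euclidean balls. We show that the cost is governed by the first Dirichlet eigenvalue $\lambda(K)$. Every symmetric convex body in $\mathbb R^d$ satisfies
$$\frac{c}{\log 2d}\sqrt{\lambda(K)}\le\kappa(K)\le\frac4\beta\sqrt{\lambda(K)},$$
where $\beta=0.2801\ldots$ is Bernstein's constant. The constant $4/\beta$ is optimal: the upper bound is asymptotically an equality for ellipsoids and boxes of growing effective dimension. The logarithm is not needed for unconditional bodies, or for linear images of $\ell_p$ balls with $1<p<\infty$ fixed. The main tool is a dimension-free uncertainty principle for the $L^1$ mass of a Fourier transform.

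## 1 Introduction

When a network is wide enough to fit any labels, what it learns is decided by the weight norm that each function requires. For two-layer ReLU networks this representational cost was computed by Savarese et al. (2019) for one input, and by Ongie et al. (2020) for any number of inputs. It is a seminorm, the $\mathcal R$-norm, given by the $L^1$ norm of a derivative of order $d+1$ of the Radon transform.

Compactly supported functions are prominent in the work of Ongie et al. Smooth radial bumps have finite cost, while the pyramid $[1-\|x\|_1]_+$ has infinite cost. Shrinking a bump makes it more expensive, which discourages fitting data with spikes. In each of these statements the function is prescribed. A learner that has to fit an outlier, however, is constrained only by the empty region around it, and may use any function supported there. This suggests the question:

> *Given a region, how much does the cheapest bump inside it cost, and which geometric quantity decides?*

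Write $\kappa(K)$ for this cost. For the unit ball, symmetry reduces the problem to one variable, and $\kappa$ grows linearly in $d$ (Wojtowytsch, 2022). No such reduction is available for other shapes, and comparison with an inscribed ball can be wrong by a factor of order $d$. Our answer, in brief, is
$$\kappa(K)\approx\sqrt{\lambda(K)}.\tag{1}$$
The cost of a bump is the lowest frequency at which its support vibrates. The left side comes from a non-Hilbertian norm with $d+1$ derivatives, and the right side from a quadratic form with one. We prove the following.

- For every symmetric convex body, (1) holds up to a factor $O(\log 2d)$. It holds up to absolute constants for bodies symmetric in the coordinate hyperplanes. (Section 4)
- For ellipsoids and boxes of large effective dimension, the ratio of the two sides tends to $4/\beta=14.27\ldots$. For example, the cheapest bump in $[-1,1]^d$ costs $(2\pi/\beta+o(1))\sqrt d$. (Section 4)
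- For the $\ell_p$ ball the cost has order $d^{1/2+1/p}$, and there is a similar formula for arbitrary semi-axes. (Section 5.1)
- Among all supports, convex or not, balls are cheapest up to a constant factor for given volume, and up to a factor $1+o(1)$ for given mean width. (Section 5.2)

We do not know whether the logarithm can be removed for every body.

### 1.1 Related Work

The closest work is Wojtowytsch (2022). He found the optimal radial bump on the ball in odd dimensions, improved the bound of order $d^2$ from Ongie et al. to order $d$, and discovered the role of Bernstein's constant. He reports the limit of $\kappa/d$ as $1/\beta$. With the normalization (2) below we obtain $2/\beta$, by an independent argument. We regard the case of the ball as his, and know of no earlier sharp results for other supports.

Bounds on network norms through Fourier moments go back to Barron (1993). The usual bound for ReLU units involves a second moment (Klusowski & Barron, 2018). Here an average over dilations lets us use the first. The autocorrelation of a Dirichlet ground state is a classical extremal function (Bohman, 1960; Yudin, 1976; Ehm et al., 2004).

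Our uncertainty principle combines the logarithmic integral for functions of exponential type (Koosis, 1988) with the entropy power inequality. Both are classical, but we have not seen them combined in this way. Mean width also appears in a different, $L^2$, uncertainty principle of Jaming (2007). The use of $K$-convexity to bound Dirichlet eigenvalues appears in an argument of Klartag and E. Milman (Naor, 2021, Section 7). Our volume bound follows the method of Donoho & Stark (1989).

## 2 Infinite Width ReLU Networks and Bumps

An infinite width network with an unregularized linear unit is a function
$$f(x)=\int_{\mathbb S^{d-1}\times\mathbb R}\big([w\cdot x-b]_+-[-b]_+\big)\,d\alpha(w,b)+v\cdot x+c,\tag{2}$$
where $\alpha$ is a finite signed measure. Its cost $\|f\|_{\mathcal R}$ is the least total variation $\|\alpha\|_1$ over such representations. Functions with no representation have infinite cost. The cost is invariant under translations and rotations, and $\|f(\cdot/t)\|_{\mathcal R}=\|f\|_{\mathcal R}/t$.

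Ongie et al. (2020, Theorems 1 and 2) show that this quantity is the limiting value of half the sum of squared weights needed to approximate $f$ by finite networks. They also show that for compactly supported $f$ it is unchanged if the linear unit is forbidden.

**Definition 1.** A *body* is a compact convex set $K=-K\subset\mathbb R^d$ with nonempty interior. Its *bump cost* is
$$\kappa(K)=\inf\{\|f\|_{\mathcal R}:\ f(0)=1,\ f=0\text{ outside }K\}.$$

We write $\|\cdot\|_K$ for the norm with unit ball $K$, $r(K)$ for the inradius, $|K|$ for the volume, and $h_K(\theta)=\max_{x\in K}\theta\cdot x$. A body is *unconditional* if it is invariant under sign changes of the coordinates.

Throughout, $g$ is a standard Gaussian vector and $H$ is differential entropy. The Fourier transform is $\hat f(\xi)=(2\pi)^{-d}\int f(x)e^{-i\xi\cdot x}dx$, and the *spectrum* of $f$ is the support of $\hat f$.

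## 3 The Dirichlet Eigenvalue and Two Classical Constants

The first Dirichlet eigenvalue of a body is
$$\lambda(K)=\inf\big\{\|\nabla\psi\|_2^2:\ \psi\text{ Lipschitz},\ \|\psi\|_2=1,\ \psi=0\text{ outside }K\big\}.$$
It decreases as $K$ grows, and $\lambda(tK)=t^{-2}\lambda(K)$. For the box $\prod_i[-a_i,a_i]$ it equals $\frac{\pi^2}4\sum_ia_i^{-2}$.

*Bernstein's constant* is
$$\beta=\inf_F\ \sup_{t\in\mathbb R}\big||t|-F(t)\big|,$$
where $F$ ranges over entire functions of exponential type at most $1$. By a theorem of Bernstein, it is also the limit of $n$ times the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $n$ (see Lubinsky, 2007). Its value is $0.280169\ldots$ (Varga & Carpenter, 1985). We use the following dual form, proved in Appendix A.

**Lemma 1.** *For every $\varepsilon>0$ there is a real even Schwartz function $\phi$ on $\mathbb R$ with $\phi(0)=1$, $\hat\phi=0$ on $[-1,1]$, and $\|\phi''\|_1\le2/\beta+\varepsilon$.*

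Finally, let $\chi(K)$ be the least constant such that
$$\mathbb E\,h_K(Tg)^2\le\chi(K)^2\,\mathbb E\,h_K(F(g))^2,\qquad T=\mathbb E[F(g)g^\top],$$
for all $F:\mathbb R^d\to\mathbb R^d$ with $F(g)$ square integrable. It is invariant under invertible linear maps of $K$, and it is at most the Gaussian $K$-convexity constant of $(\mathbb R^d,\|\cdot\|_K)$. We use two known bounds (Pisier, 1989, Chapter 2):

- $\chi(K)\le C\log 2d$ for every body, with $C$ absolute.
- $\chi(K)\le C_p$ if $K$ is the unit ball of a subspace of $L_p$, $1<p<\infty$.

## 4 The Cost of a Bump: the Fundamental Frequency

A function of small cost has little Fourier mass at high frequencies. The next lemma, proved in Appendix A, is an integrated form of the Fourier decay estimate of Ongie et al. Its constant does not depend on $d$.

**Lemma 2.** *If $f$ is compactly supported and has finite cost, then for all $N>0$,*
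$$\int_{|\xi|>N}|\hat f(\xi)|\,d\xi\le\frac{\|f\|_{\mathcal R}}{\pi N}.$$

For such an $f\ne0$, the function $p_f=|\hat f|/\|\hat f\|_1$ is therefore a probability density. It is positive almost everywhere because $\hat f$ is entire. Let $N_f$ be the median of $|\xi|$ under $p_f$. Lemma 2 and Fourier inversion give
$$\|f\|_{\mathcal R}\ge\frac\pi2N_f\|\hat f\|_1\ge\frac\pi2N_f\|f\|_\infty.\tag{3}$$

By Plancherel's theorem, the support of $f$ forces the second moment of the normalized density $|\hat f|^2$ to be at least $\lambda(K)$. We need a comparable statement for $|\hat f|$. In high dimensions these two densities can be almost mutually singular, so a separate argument is required.

**Theorem 1.** *For every body $K\subset\mathbb R^d$,*
$$\frac{\sqrt{\lambda(K)}}{40\,\chi(K)}\le\kappa(K)\le\frac4\beta\sqrt{\lambda(K)}.$$
*If $K$ is unconditional, then $40\,\chi(K)$ can be replaced by $17$.*

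The lower bounds are proved in Appendix C. The upper bound comes from an explicit network.

**Example 1.** Let $\psi$ be real and Lipschitz, vanishing outside $K/2$, with $\|\psi\|_2=1$. Let $\xi$ be a random vector with density $(2\pi)^d|\hat\psi|^2$, so that $\mathbb E|\xi|^2=\|\nabla\psi\|_2^2$. The autocorrelation
$$f_0(x)=\int\psi(x+y)\psi(y)\,dy=\mathbb E\,e^{i\xi\cdot x}$$
vanishes outside $K$. With $\phi$ from Lemma 1, put
$$f(x)=\mathbb E\,\phi(\xi\cdot x)=\int_{|s|\ge1}\hat\phi(s)f_0(sx)\,ds.$$
The first expression gives $f(0)=1$. The second shows that $f$ vanishes outside $K$.

Since $\phi(t)=\int[t-b]_+\phi''(b)\,db$, the function $f$ has the form (2). Here $\alpha$ is the image of $|\xi|\phi''(b)\,db\,d\mathbb P(\xi)$ under $(\xi,b)\mapsto(\xi/|\xi|,b/|\xi|)$. Hence
$$\|f\|_{\mathcal R}\le\|\phi''\|_1\,\mathbb E|\xi|\le(2/\beta+\varepsilon)\|\nabla\psi\|_2.$$
As $\lambda(K/2)=4\lambda(K)$, this proves the upper bound in Theorem 1.

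For two families of bodies this construction is optimal to leading order.

**Theorem 2.** *Let $K$ range over centered ellipsoids and boxes of any dimension, with semi-axes $a_1,\dots,a_d$. As $r(K)^2\lambda(K)\to\infty$,*
$$\kappa(K)=\Big(\frac4\beta+o(1)\Big)\sqrt{\lambda(K)}=
\begin{cases}\big(\frac2\beta+o(1)\big)\sum_ia_i^{-1}&\text{for ellipsoids,}\\[4pt]
\big(\frac{2\pi}\beta+o(1)\big)\big(\sum_ia_i^{-2}\big)^{1/2}&\text{for boxes.}\end{cases}$$
*In particular, the constant $4/\beta$ in Theorem 1 cannot be lowered.*

The hypothesis says that the largest term of the relevant sum is a vanishing fraction of the whole. The proof is in Appendix D.

### 4.1 An uncertainty principle for $|\hat f|$

The main tool for the lower bounds is the following inequality. It requires neither convexity nor symmetry of the support.

**Proposition 1.** *Let $f\neq0$ be continuous and vanish outside a compact set $K$, with $\hat f\in L^1$. Fix $N>0$. Let $\delta=\int_{|\xi|\le N}p_f$, and let $\xi$ have the law $p_f$ conditioned on $|\xi|\le N$.*

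*Let $u_1,\dots,u_d$ be a basis of $\mathbb R^d$. Let $\theta$ be a random vector such that the variables $u_i\cdot\theta$ are independent, centered, nondegenerate, and each Gaussian or uniform. Put*
$$s_i=\frac{e^{H(u_i\cdot\theta)}}{\sqrt{2\pi e\,\mathbb E(u_i\cdot\xi)^2}}.$$
*Then*
$$\sum_{i=1}^d\log(1+s_i)\le\mathbb E\,h_K(\theta)+\frac\pi2\log\frac1\delta.\tag{4}$$

The idea is to treat $\xi$ as the noise in a channel with output $\xi+\tau\theta$. If $\xi$ is concentrated, the output carries much information about $\theta$. This forces $\log|\hat f|$ to drop along the line $\tau\mapsto\xi+\tau\theta$. But on that line $\hat f$ has exponential type controlled by $h_K(\pm\theta)$, which limits the drop. Appendix B gives the proof.

## 5 Consequences, Applications and Discussion

### 5.1 $\ell_p$ balls and the pyramid

For unconditional bodies the cost can be read off from the best inscribed box. Put
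$$\ell(K)=\min\Big\{\big(\textstyle\sum_ix_i^{-2}\big)^{1/2}:\ x\in K,\ \text{all }x_i>0\Big\}.$$

**Corollary 1.** *Every unconditional body satisfies $\ell(K)/11\le\kappa(K)\le23\,\ell(K)$. For $K=\{x:\|(x_i/a_i)_i\|_p\le1\}$ with $1\le p\le\infty$,*
$$\ell(K)=\Big(\sum_ia_i^{-q}\Big)^{1/q},\qquad\frac1q=\frac12+\frac1p.$$

This is proved in Appendix C. The cube thus carries a bump of cost of order $\sqrt d$, although every radial bump inside it has cost at least of order $d$. The pyramid has infinite cost, but the least cost among functions supported in the same set and equal to $1$ at the origin has order $d^{3/2}$.

### 5.2 Arbitrary supports

The Faber–Krahn inequality says that balls minimize $\lambda$ for given volume. The $\mathcal R$-norm has similar properties, proved in Appendix E.

**Proposition 2.** *Let $f$ vanish outside a compact set $\Omega\subset\mathbb R^d$ of positive volume and of mean width $2m$. Then*
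$$\|f\|_{\mathcal R}\ge\frac{\sqrt d}{|\Omega|^{1/d}}\|f\|_\infty
\qquad\text{and}\qquad
\|f\|_{\mathcal R}\ge\Big(\frac2\beta-o(1)\Big)\frac dm\|f\|_\infty,$$
*where $o(1)$ depends only on $d$ and tends to $0$ as $d\to\infty$.*

By Theorem 2, balls attain the first bound up to an absolute constant and the second asymptotically.

The first bound also has a converse. Colbrook & Stepaniants (2026) proved that every convex body has a linear image $TK$, with $\det T=1$, such that $\lambda(TK)\le Cd\,|K|^{-2/d}$ for an absolute constant $C$. Combining this with Theorem 1 and Proposition 2 gives:

**Corollary 2.** *For every body $K$, the infimum of $\kappa(TK)$ over $\det T=1$ equals $\sqrt d\,|K|^{-1/d}$ up to absolute constants. If $K$ minimizes $\lambda$ among these images, then (1) holds for $K$ up to absolute constants.*

For a body in a given position, volume is not enough, even if one uses all sections.

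**Example 2.** The ellipsoid with semi-axes $1,2,\dots,d$ has $\kappa=(2/\beta+o(1))\log d$ by Theorem 2. Each $k$-dimensional central section has volume at least $k!$ times that of the unit $k$-ball. So the volume bound, applied to any such section, gives only a constant.

### 5.3 Fitting an outlier

The bump cost is exactly the worst-case price of one exceptional label in a finite data set. The proof is in Appendix E.

**Proposition 3.** *For every body $K$,*
$$\kappa(K)=\sup_{Z\subset\mathbb R^d\setminus K\text{ finite}}\ \inf\{\|f\|_{\mathcal R}:\ f(0)=1,\ f=0\text{ on }Z\}.$$

For instance, suppose all other data points are at $\ell_p$ distance more than $\varepsilon$ from the outlier. Then the worst-case price has order $d^{1/2+1/p}/\varepsilon$.

### 5.4 What remains open

We have proved (1) with dimension-free constants for unconditional bodies, for bodies with bounded $\chi$, and for every body in a suitable position. In general a factor $O(\log 2d)$ separates our bounds, and we know no example that needs it. General parallelepipeds are a natural test case.

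## Appendices

### A. Fourier estimates and Bernstein's constant

**Proof of Lemma 2.** Let $\alpha$ represent $f$ as in (2). We claim that for $m\in C_c^\infty(\mathbb R^d\setminus\{0\})$,
$$\int\hat f\,m\,d\xi=\int\Phi_w(b)\,d\alpha(w,b),\qquad
\Phi_w(b)=-\frac1{2\pi}\int_{\mathbb R}\frac{m(sw)}{s^2}e^{-isb}\,ds.\tag{5}$$

The left side equals $\int f\,\hat m\,dx$. The Schwartz function $\hat m$ is orthogonal to affine functions. By the Fourier slice theorem, its integral over the hyperplane $w\cdot x=t$ is $\Phi_w''(t)$. Hence
$$\int[w\cdot x-b]_+\hat m(x)\,dx=\int[t-b]_+\Phi_w''(t)\,dt=\Phi_w(b).$$
The integrand in (2) is bounded by $|x|$, so Fubini's theorem gives (5).

If $|m|\le1$ and $m$ is supported in $|\xi|>N$, then $|\Phi_w|\le1/(\pi N)$. Take the supremum over such $m$ and the infimum over $\alpha$. ∎

For an even $k\in C_c^\infty(\mathbb R)$ with $k(0)=1$, define
$$\rho_k(b)=\frac1\pi\int_{\mathbb R}\frac{k(s)-1}{s^2}e^{-isb}\,ds.$$
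This function is even, continuous, and tends to $0$ at infinity. Its distributional second derivative is $2\delta_0-2\hat k$.

Fix a real such $k_0$ supported in $[-1,1]$, and write $\rho_0=\rho_{k_0}$. Then $|b|-\rho_0(b)$ has spectrum in $[-1,1]$. Let $\mathcal B$ be the space of bounded functions with spectrum in $[-1,1]$. The Paley–Wiener–Schwartz theorem gives
$$\beta=\inf_{F\in\mathcal B}\|\rho_0-F\|_\infty.\tag{6}$$
We also fix an even Schwartz function $W$ with spectrum in $[-1,1]$ and $0\le W\le W(0)=1$.

**Proof of Lemma 1.** The space $\mathcal B$ is the annihilator in $L^\infty$ of
$$\{\phi'':\hat\phi\in C_c^\infty(\mathbb R\setminus[-1,1])\}\subset L^1.$$
For these $\phi$ we have $\int\rho_0\phi''=\int|b|\phi''=2\phi(0)$. By (6) and the Hahn–Banach theorem,
$$\beta=\sup_\phi\frac{2|\phi(0)|}{\|\phi''\|_1}.$$
Take a nearly extremal $\phi$, normalize it to $\phi(0)=1$, and pass to its real even part. ∎

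**Lemma 3.** *For every $\varepsilon>0$ there is a real even smooth function $k$, supported in $[-1,1]$, with the following property. For all $d$, all $N>0$, and all compactly supported $f$ of finite cost,*
$$\Big|f(0)-\int\hat f(\xi)\,k(|\xi|/N)\,d\xi\Big|\le\frac{\beta+\varepsilon}{2N}\|f\|_{\mathcal R}.$$

*Proof.* Let $k\in C_c^\infty(\mathbb R)$ be even with $k(0)=1$, and put $m(\xi)=1-k(|\xi|/N)$. Then $|m(\xi)|\le C\min(1,|\xi|^2)$, and $\hat f\in L^1$ by Lemma 2. So (5) extends to this $m$ by dominated convergence, with $\Phi_w(b)=\rho_k(Nb)/(2N)$. It remains to find such a $k$, real and supported in $[-1,1]$, with $\|\rho_k\|_\infty\le\beta+\varepsilon$.

By (6), there is a real even $F\in\mathcal B$ with $\|\rho_0-F\|_\infty<\beta+\varepsilon/2$. Put $F_\eta(b)=F(b)W(\eta b)$. Then
$$\rho_0-F_\eta=(\rho_0-F)\,W(\eta\,\cdot)+\rho_0\,\big(1-W(\eta\,\cdot)\big),$$
and the last term tends to $0$ uniformly as $\eta\to0$.

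The function $k_1(s)=k_0(s)-\pi s^2\hat F_\eta(s)$ is real, even, smooth, and supported in $[-1-\eta,1+\eta]$. It satisfies $k_1(0)=1$ and $\rho_{k_1}=\rho_0-F_\eta$. Take $k(s)=k_1((1+\eta)s)$. Then $\|\rho_k\|_\infty=(1+\eta)\|\rho_{k_1}\|_\infty\le\beta+\varepsilon$ for small $\eta$. ∎

### B. Proof of the uncertainty principle

**Lemma 4.** *There is a probability measure $\nu$ on $\mathbb R$ with the following properties.*

*(a) Let $F$ be entire, with $|F(x\pm iy)|\le Ce^{a_\pm y}$ for all $x\in\mathbb R$ and $y\ge0$. Then*
$$\log|F(0)|\le\frac{a_++a_-}\pi+\int\log|F(\tau)|\,d\nu(\tau).$$

*(b) For all $s\ge0$,*
$$\int\tfrac12\log(1+s^2\tau^2)\,d\nu(\tau)\ge\frac2\pi\log(1+s).$$

*Proof.* For $z\notin\mathbb R$, let $P_z=P_{\bar z}$ be the Poisson measure of $z$ on $\mathbb R$. Let $\nu$ be the average of $P_z$ over the unit circle.

(a) The function $F(z)e^{\pm ia_\pm z}$ is bounded in the half-plane $\pm\operatorname{Im}z>0$. In that half-plane the Poisson inequality for bounded analytic functions gives
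$$\log|F(z)|\le a_\pm|\operatorname{Im}z|+\int\log|F|\,dP_z.$$
Average over the unit circle and use the subharmonicity of $\log|F|$.

(b) The function $1-isz$ is outer in the upper half-plane. So for $z=e^{i\omega}$ with $0<\omega<\pi$,
$$\int\log|1-is\tau|\,dP_z(\tau)=\log|1-isz|\ge\log(1+s\sin\omega)\ge\sin\omega\,\log(1+s).$$
The last step is concavity of the logarithm. The average of $\sin\omega$ is $2/\pi$. ∎

**Proof of Proposition 1.** Take $\theta$ independent of $\xi$, and write $p=p_f$ and $Y_\tau=\xi+\tau\theta$. For fixed $\xi$ and $\theta$, apply Lemma 4(a) to
$$F(z)=\hat f(\xi+z\theta)/\|\hat f\|_1,\qquad a_\pm=h_K(\pm\theta).$$
Now take expectations. Since $\log p$ is bounded above, the order of integration may be exchanged. Since $\theta$ is symmetric, we get
$$\mathbb E\log p(\xi)\le\frac2\pi\,\mathbb E\,h_K(\theta)+\int\mathbb E\log p(Y_\tau)\,d\nu(\tau).$$

All entropies below are finite, because the variables have bounded densities and finite variances. The left side equals $\log\delta-H(\xi)$. Nonnegativity of relative entropy gives $\mathbb E\log p(Y_\tau)\le-H(Y_\tau)$. Therefore
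$$\int\big(H(Y_\tau)-H(\xi)\big)\,d\nu(\tau)\le\frac2\pi\,\mathbb E\,h_K(\theta)+\log\frac1\delta.\tag{7}$$

The integrand is the mutual information $I(\theta;Y_\tau)$. Since the $u_i\cdot\theta$ are independent, the chain rule and data processing give
$$I(\theta;Y_\tau)\ge\sum_iI(u_i\cdot\theta;\,u_i\cdot Y_\tau)=\sum_i\big(H(u_i\cdot Y_\tau)-H(u_i\cdot\xi)\big).$$

We use two standard facts about real random variables (Cover & Thomas, 2006). The first is the entropy power inequality $e^{2H(A+B)}\ge e^{2H(A)}+e^{2H(B)}$ for independent $A$ and $B$. The second is $e^{2H(A)}\le2\pi e\,\mathbb EA^2$. With $A=u_i\cdot\xi$ and $B=\tau u_i\cdot\theta$, they show that the $i$th term is at least $\frac12\log(1+s_i^2\tau^2)$. Insert this in (7) and apply Lemma 4(b). ∎

### C. Proofs of Theorem 1 and Corollary 1

**Lemma 5.** *Let $X\sim\mathcal N(0,\Sigma^{-1})$, and let $t,\varepsilon>0$. Then every body satisfies*
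$$\sqrt{\lambda(K)}\le\frac{t+\varepsilon}{\sqrt{\mathbb P(\|X\|_K\le t)}}\Big(\frac12\sqrt{\operatorname{tr}\Sigma}+\frac1{\varepsilon\,r(K)}\Big).$$

*Proof.* Let $\gamma$ be the density of $X$, and put
$$\psi(x)=\sqrt{\gamma(x)}\,\min\big\{1,\ [t+\varepsilon-\|x\|_K]_+/\varepsilon\big\}.$$
This function vanishes outside $(t+\varepsilon)K$, and $\|\psi\|_2^2\ge\mathbb P(\|X\|_K\le t)$. We have $\|\nabla\sqrt\gamma\|_2^2=\frac14\operatorname{tr}\Sigma$, and $\|\cdot\|_K$ is $1/r(K)$-Lipschitz. So $\|\nabla\psi\|_2$ is at most the expression in parentheses. Now use the scaling of $\lambda$. ∎

Let $f$ be admissible in Definition 1, with finite cost. By (3), $\|f\|_{\mathcal R}\ge\frac\pi2N_f$, so it suffices to bound $N_f$ from below.

Apply Proposition 1 with $N=N_f$, so that $\delta=\frac12$. The matrix $\Sigma=\mathbb E\,\xi\xi^\top$ is positive definite, and $\operatorname{tr}\Sigma\le N_f^2$. If $\mathbb Eh_K(\theta)=1$, then (4) gives
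$$1+\sum_is_i\le\prod_i(1+s_i)\le e\,2^{\pi/2}<9.$$
By homogeneity in $\theta$, it follows that in general
$$\sum_is_i\le8\,\mathbb E\,h_K(\theta).\tag{8}$$

**General bodies.** Let $T$ be invertible, and take a singular value decomposition $\Sigma^{-1/2}T=\sum_is_i\,y_iz_i^\top$. Choose $\theta=Tg$ and $u_i=\Sigma^{-1/2}y_i$. The variables $u_i\cdot\theta=s_i\,z_i\cdot g$ are independent Gaussians, and $\mathbb E(u_i\cdot\xi)^2=1$. So the singular values are the numbers $s_i$ of Proposition 1, and (8) gives
$$\operatorname{tr}(\Sigma^{-1/2}T)\le8\,\mathbb E\,h_K(Tg).$$
By continuity this holds for every $T$.

Put $X=\Sigma^{-1/2}g$, and let $F(g)$ be the gradient of $\|\cdot\|_K$ at $X$, which exists almost surely. Then $h_K(F(g))=1$ and $F(g)\cdot X=\|X\|_K$. With $T=\mathbb E[F(g)g^\top]$ we obtain
$$M:=\mathbb E\|X\|_K=\operatorname{tr}(\Sigma^{-1/2}T)\le8\chi(K).$$

Choose a unit vector $w$ with $h_K(w)=r(K)$. Since $|w\cdot x|\le r(K)\|x\|_K$ and $\|\Sigma\|_{\rm op}\le N_f^2$,
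$$M\,r(K)\ge\mathbb E|w\cdot X|\ge\sqrt{2/\pi}\,/N_f.$$
Apply Lemma 5 with $t=2M$ and $\varepsilon=M$. Markov's inequality bounds the probability below by $\frac12$, so
$$\sqrt{\lambda(K)}\le3\sqrt2\Big(\frac12+\sqrt{\frac\pi2}\Big)MN_f\le60\,\chi(K)\,N_f.$$
Since $\pi/120>1/40$, the general lower bound follows.

**Unconditional bodies.** Let $u_i$ be the standard basis and $\sigma_i^2=\Sigma_{ii}$. Given $t\in(0,\infty)^d$, take $\theta$ uniform on $\prod_i[-t_i,t_i]$. Then $h_K(\theta)\le h_K(t)$ and $s_i=2t_i/(\sqrt{2\pi e}\,\sigma_i)$. So (8) gives
$$\sum_it_i/\sigma_i\le17\,h_K(t).$$
By unconditionality and continuity this holds for all $t\in\mathbb R^d$. Hence the point $(1/(17\sigma_i))_i$ lies in $K$, and
$$\ell(K)\le17\sqrt{\operatorname{tr}\Sigma}\le17N_f.\tag{9}$$

An unconditional body contains the centered box with a corner at any of its points. Thus $\sqrt{\lambda(K)}\le\frac\pi2\ell(K)$. Together with (3), (9) and Example 1, this gives
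$$\frac{\sqrt{\lambda(K)}}{17}\le\frac\pi{34}\ell(K)\le\kappa(K)\le\frac4\beta\sqrt{\lambda(K)}\le\frac{2\pi}\beta\ell(K).$$
This completes Theorem 1 and proves the inequalities of Corollary 1. The formula for $\ell(K)$ is the equality case of Hölder's inequality
$$\|(1/a_i)_i\|_q\le\|(1/x_i)_i\|_2\,\|(x_i/a_i)_i\|_p.\qquad∎$$

### D. Proof of Theorem 2

**Lemma 6.** *Let $\mu_1,\dots,\mu_d\in(0,1/n]$ have sum $1$. Let $K$ be compact, and suppose that $\mathbb E\,h_K\big((\mu_i^{3/2}g_i)_i\big)\le1/S$. Then every $f$ vanishing outside $K$ satisfies*
$$\|f\|_{\mathcal R}\ge\Big(\frac2\beta-o(1)\Big)S\,\|f\|_\infty,$$
*where $o(1)$ depends only on $n$ and tends to $0$ as $n\to\infty$.*

*Proof.* We may assume that $f\neq0$ has finite cost. The hypothesis is invariant under translations of $K$, so it suffices to bound $|f(0)|$.

Fix $\varepsilon\in(0,1)$. Apply Proposition 1 in the standard basis, with
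$$N=(1-\varepsilon)S,\qquad\theta_i=\varepsilon nS\mu_i^{3/2}g_i.$$
Then $\mathbb Eh_K(\theta)\le\varepsilon n$. Write $\mathbb E\xi_i^2=N^2\mu_iy_i$, so that $\sum_i\mu_iy_i\le1$. With $c=\varepsilon/(1-\varepsilon)$ we have $s_i=n\mu_i\,c\,y_i^{-1/2}$.

Since $n\mu_i\le1$, concavity of the logarithm gives the first inequality below. The second is Jensen's inequality for the convex decreasing function $y\mapsto\log(1+cy^{-1/2})$:
$$\sum_i\log(1+s_i)\ge n\sum_i\mu_i\log(1+cy_i^{-1/2})\ge n\log(1+c)\ge n\Big(\varepsilon+\frac{\varepsilon^2}2\Big).$$
So (4) yields $\delta\le e^{-n\varepsilon^2/\pi}$. By Lemma 2,
$$\int_{|\xi|\le N}|\hat f|=\frac\delta{1-\delta}\int_{|\xi|>N}|\hat f|\le\frac\delta{1-\delta}\,\frac{\|f\|_{\mathcal R}}{\pi N}.$$
Lemma 3 now gives
$$|f(0)|\le\Big(\frac{\beta+\varepsilon}2+\frac{\|k\|_\infty\,\delta}{\pi(1-\delta)}\Big)\frac{\|f\|_{\mathcal R}}{(1-\varepsilon)S},$$
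where $k$ depends only on $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Ellipsoids.** Rotate so that the axes are the coordinate axes. Put
$$S=\sum_ia_i^{-1},\qquad\mu_i=\frac1{Sa_i},\qquad n=S\,r(K),$$
so that $\mu_i\le1/n$. Since $\sqrt{\lambda(K)}\le\frac\pi2\ell(K)=\frac\pi2S$, the hypothesis of the theorem implies $n\to\infty$. Moreover,
$$\mathbb E\,h_K\big((\mu_i^{3/2}g_i)_i\big)\le\Big(\sum_ia_i^2\mu_i^3\Big)^{1/2}=\frac1S.$$
Lemma 6 gives $\kappa(K)\ge(2/\beta-o(1))S$.

For the other direction, use Lemma 5 with $\Sigma=\operatorname{diag}(S/a_i)$, whose trace is $S^2$. The variable $\|X\|_K^2$ has the law of $\sum_i\mu_ig_i^2$, with mean $1$ and variance at most $2/n$. Take $\varepsilon=n^{-1/3}$ and $t=1+\varepsilon$. Chebyshev's inequality gives $\mathbb P(\|X\|_K\le t)\ge1-\varepsilon/2$. Hence
$$\sqrt{\lambda(K)}\le\frac{1+2\varepsilon}{\sqrt{1-\varepsilon/2}}\Big(\frac12+\varepsilon^2\Big)S=\Big(\frac12+o(1)\Big)S.$$
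Together with $\kappa(K)\le\frac4\beta\sqrt{\lambda(K)}$, these two estimates prove both asymptotic formulas.

**Boxes.** Rotate and rescale so that $K=\prod_i[-a_i,a_i]$ and the numbers $\mu_i=a_i^{-2}$ sum to $1$. Then $\lambda(K)=\pi^2/4$ and $\mu_i\le1/n$, where $n=r(K)^2\to\infty$. We must show that $\liminf\kappa(K)\ge2\pi/\beta$.

Fix $\varepsilon>0$ and $0<N<L<L'<\pi$, and let $k$ be given by Lemma 3. Constants $C$ below depend only on these choices. Let $f$ be admissible, with finite cost.

*Step 1: a one-dimensional test function.* We construct a real Schwartz function $v$ with
$$\hat v=0\text{ on }[-1,1],\qquad v(t)\ge L^2-t^2\text{ for all }t.$$
Put $v_0(t)=(L'^2-t^2)W(\eta t)$. For small $\eta>0$ we have $v_0(t)\ge L^2-t^2$ for all $t$, and also $\pi/(1+\eta)>L'$. Choose a smooth $P\ge0$, with period $2\pi/(1+\eta)$ and mean $1$, that vanishes on $[-L',L']$.

Let $v=v_0(1-P)$. Since $v_0P\le0$, we have $v\ge v_0$. The spectrum of $v_0$ lies in $[-\eta,\eta]$, and that of $1-P$ lies in $(1+\eta)(\mathbb Z\setminus\{0\})$. So $\hat v$ vanishes on $[-1,1]$.

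*Step 2: cancellation in each coordinate.* Since $f=0$ when $|x_i|>a_i$, we have $\int v(a_i\xi_i)\hat f(\xi)\,d\xi_i=0$ for all values of the other coordinates. Let $\xi^{(i)}$ denote $\xi$ with its $i$th coordinate set to zero. Then for every bounded continuous $U$,
$$\int v(a_i\xi_i)\,U(\xi^{(i)})\,\hat f(\xi)\,d\xi=0.\tag{10}$$

*Step 3: the low frequencies contribute little.* Put
$$V(\xi)=\sum_i\mu_iv(a_i\xi_i),\qquad U(\xi)=\frac{k(|\xi|/N)}{\max\{V(\xi),\,L^2-N^2\}}.$$
Since $V(\xi)\ge L^2-|\xi|^2$, we have $U(\xi)V(\xi)=k(|\xi|/N)$. By (10),
$$\int\hat f(\xi)\,k(|\xi|/N)\,d\xi=\sum_i\mu_i\int v(a_i\xi_i)\big(U(\xi)-U(\xi^{(i)})\big)\hat f(\xi)\,d\xi.\tag{11}$$

As $k$ is smooth and even, $k(|\xi|/N)$ is a bounded Lipschitz function of $|\xi|^2$. Also $|V(\xi)-V(\xi^{(i)})|\le2\|v\|_\infty\mu_i$. Therefore
$$|U(\xi)-U(\xi^{(i)})|\le C\big(\min\{1,\xi_i^2\}+\mu_i\big).$$
All these differences vanish unless $|\xi^{(j)}|\le N$ for some $j$. In that case $\sum_i\min\{1,\xi_i^2\}\le N^2+1$. So $\sum_i|U(\xi)-U(\xi^{(i)})|\le C$ everywhere, and (11) is at most $C\|\hat f\|_1/n$ in absolute value.

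*Step 4: conclusion.* Here $\ell(K)=1$, so (3) and (9) give $\|\hat f\|_1\le11\|f\|_{\mathcal R}$. By Lemma 3,
$$1=f(0)\le\Big(\frac{\beta+\varepsilon}{2N}+\frac Cn\Big)\|f\|_{\mathcal R}.$$
Let $n\to\infty$, and then let $\varepsilon\to0$ and $N\to\pi$. ∎

### E. Arbitrary supports and finite data

**Proof of Proposition 2.** We may assume that $f$ has finite cost. Let $\omega_d$ be the volume of the unit ball, and choose $N$ with $\omega_dN^d|\Omega|=(2\pi)^d/2$. Since $|\hat f|\le(2\pi)^{-d}|\Omega|\,\|f\|_\infty$, Lemma 2 gives
$$\|f\|_\infty\le\|\hat f\|_1\le\frac12\|f\|_\infty+\frac{\|f\|_{\mathcal R}}{\pi N}.$$
The bound $\omega_d\le(2\pi e/d)^{d/2}$ implies
$$\frac{\pi N}2\ge\frac{\pi^2}{2\sqrt{2\pi e}}\sqrt d\,|\Omega|^{-1/d}\ge\sqrt d\,|\Omega|^{-1/d}.$$
This proves the first inequality.

For the second, note that $\mathbb E\,h_\Omega(g)=m\,\mathbb E|g|\le m\sqrt d$. Apply Lemma 6 with $\mu_i=1/d$, $n=d$ and $S=d/m$. ∎

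**Proof of Proposition 3.** Call the right side $A$. Every bump interpolates every admissible data set, so $A\le\kappa(K)<\infty$.

For the converse, choose increasing finite sets $Z_j\subset\mathbb R^d\setminus K$ whose union is dense in $\mathbb R^d\setminus K$, with $Z_1$ spanning $\mathbb R^d$. Choose interpolants $f_j$ of the form (2) with $\|\alpha_j\|_1\le A+1/j$. Their constant terms equal $1$. Their linear parts $v_j$ are bounded, because $f_j=0$ on $Z_1$.

Along a subsequence, $v_j$ converges and $\alpha_j$ converges weak-$*$ on the compact space $\mathbb S^{d-1}\times[-\infty,\infty]$. The integrand of (2) extends continuously to this space, with value $0$ at $b=+\infty$ and $w\cdot x$ at $b=-\infty$. Mass at infinity therefore contributes only a linear function.

So $f_j$ converges pointwise to a network $f$ of cost at most $A$. It satisfies $f(0)=1$, and by continuity it vanishes outside $K$. Hence $\kappa(K)\le A$. ∎
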